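# A CUBE-ROOT FRONTIER LAW FOR LYAPUNOV CERTIFICATES WITH A WIDE RANDOM RELU LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verifying a Lyapunov certificate at slack $\delta$ below its maximal level, one clause at a time on axis-aligned boxes, is known to take order $\delta^{-d/2}$ boxes at a smooth nondegenerate contact with $d$ free directions, and $O(\log(1/\delta))$ boxes at a vertex. We show that a wide ReLU layer produces a third law. We work in fixed dimension, with a base certificate plus a correction, small in value and slope, computed by one random hidden layer of width $m$. The base has a single contact, which is first-order regular and where no partial derivative along the active faces vanishes. For Gaussian output weights of small fixed scale, with probability close to one, the smallest proof has

$$\min\{\delta^{-1/3},\,m^{1/2}\}^{d}$$

boxes, up to logarithmic factors. The lower bound holds for every bounding method. It survives any retraining that moves the output weights a bounded distance and keeps the correction small. The upper bound is attained by bisection with Lipschitz bounds and needs no curvature assumption. In this class the frontier exponent therefore improves from $d/2$ to $d/3$, and no further until $\delta$ reaches about $m^{-3/2}$. Below that slack the Gaussian layer has logarithmic cost, with a prefactor of about $m^{d/2}$.

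## 1 INTRODUCTION

A neural Lyapunov function $V$ is usually checked by branch-and-bound over boxes of states (Chang et al., 2019; Yang et al., 2024). The check gets harder as the level approaches the largest valid one, $c^\star$, at which the level set touches the states that violate the specification. Anonymous (2026) calls this part of the cost the *frontier* and computes it for verifiers that treat the clauses separately. At level $c^\star-\delta$, each direction in which the contact is smooth and curved contributes a factor $\delta^{-1/2}$, and each face or kink removes one such direction.

That law holds for a fixed certificate as $\delta\to0$, which leaves two questions about ReLU networks. The first concerns width. A wide layer has many kinks, each of them weak, so does its contact behave like a smooth one or like a vertex? The second concerns training. Since kinks lower the exponent, how much can be gained by choosing their weights?

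Both answers depend on how fast the gradient of the network turns. A segment of length $r$ crosses about $mr$ kinks of strength $m^{-1/2}$. If their signs are random, or their weights have bounded Euclidean norm, the gradient changes by at most about $\sqrt r$. The level set then stays within $\delta$ of the violation set over a distance $\delta^{2/3}$, which takes $\delta^{-1/3}$ boxes per direction. The converse is harder, because a rough random surface might come close to touching in many places. We show that it does not. Under the contact assumptions of Section 3, and for small corrections, we prove three results.

- **Lower bounds that survive training** (Section 4). Over a wide random hidden layer, output weights of norm at most $R$ need $\Omega((R^2\delta)^{-d/3})$ boxes at small slack, and a similar bound holds around a Gaussian initialization (Theorem 3). For any hidden layer in general position, bounded weights force $\Omega(m^{d/2}\log(1/\delta))$ boxes as $\delta\to0$ (Corollary 2).
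- **An isolation lemma for ReLU layers** (Section 5.1). With Gaussian noise on the output weights, the near-contact set is covered by a bounded expected number of small balls, at every scale above the spacing of the kinks (Proposition 4).
- **Matching upper bounds** (Section 5.2). Up to logarithms, we determine the cost for Gaussian weights (Corollary 6) and, for wide layers, the least cost over all output weights of a given norm (Proposition 7).

## 2 Related work

**Verification cost.** The closest work is Anonymous (2026). We use its model, and the coordinate-descent step of its Theorem 1 is one step of our lower bound. Its exponents are multiples of $1/2$, with constants whose dependence on the network is not tracked. Analyses of the cluster problem in global optimization likewise assume linear or quadratic growth at the minimizer (Du & Kearfott, 1994; Kannan & Barton, 2017). Counting boxes through near-optimal sets is standard (Munos, 2011; Bachoc et al., 2021; Zhao, 2026). Our contribution is to determine the size of those sets for a ReLU layer.

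**Minima of random functions.** The smoothness of wide ReLU layers is well understood (Cho & Saul, 2009; Bach, 2017). On a line, the infinite-width limit is an integrated Brownian motion plus an affine function. Sinai (1992) found the dimension of the set where such a path touches its convex hull, and Molchan (2017) treated the fractional case. Also on a line, Grill et al. (2018) bound the number of near-optimal points of Brownian motion, and Scarlett (2018) uses quadratic growth for smooth Gaussian processes. We know of no earlier bound that covers several dimensions, finite width and a constraint that depends on the same random function.

**Smoothed analysis.** Proposition 4 is in the spirit of the isolation lemma (Mulmuley et al., 1987) and of winner-gap bounds in smoothed analysis (Spielman & Teng, 2004; Beier & Vöcking, 2006). Its Gaussian change of measure is a standard tool for persistence probabilities (Aurzada & Dereich, 2013). Soltanalian (2026) shows that parameter noise does not make exact ReLU verification computationally easy. Here the dimension is fixed and we count boxes.

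## 3 Setting

The closed loop is $x_{t+1}=F(x_t)$ in $\mathbb R^n$. It is verified on $K=\overline{B\setminus B_0}$, for a box $B$ and a core box $B_0$ around the origin. Each clause $q$ has a margin $h_q$. The decrease clause has $h_q=V\circ F/\lambda-V$, with $\lambda\in(0,1)$, and fails where $h_q>0$. Each face of $B$ gives a containment clause, whose margin is the signed distance by which $F(x)$ passes that face, and which fails where $h_q\ge0$. The maximal level is

$$c^\star=\min\{V(x):x\in K,\ h_q(x)\ge0\text{ for some }q\}.$$

A *contact* is a pair $(x,q)$ that attains this minimum.

**Verifiers.** A *per-clause proof* at level $c=c^\star-\delta$ covers $K$ by axis-aligned boxes once for each clause. On the part of each box that lies in $K$, either the clause holds throughout or $V>c$ throughout. Boxes may overlap and have any shape, so lower bounds on their number apply to every bounder and splitting rule.

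**Certificates.** Let $X$ be a closed ball of radius $T$ about the origin, with $B\cup F(B)$ in its interior. We study

$$V_a=V_0+\chi g_a,\qquad g_a(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\max\{\ell_j(x),0\},\qquad \ell_j(x)=w_j\cdot x+b_j,\quad |w_j|=1.$$

Here $V_0$ is a positive definite base certificate. The fixed Lipschitz cutoff $\chi$ vanishes near the origin, and equals 1 near the contact of $V_0$ and near its image under $F$. We write $N(a,\delta)$ for the size of the smallest per-clause proof for $V_a$, at slack $\delta$ below its own maximal level.

The hyperplanes $\{\ell_j=0\}$ are the *kinks*. Define

$$Dg_a(x)=\frac1{\sqrt m}\sum_{j:\,\ell_j(x)>0}a_jw_j,\qquad \operatorname{osc}_a(r)=\sup_{x,x'\in X,\ |x-x'|\le r}|Dg_a(x)-Dg_a(x')|.$$

Increments of $g_a$ along segments are integrals of $Dg_a$. We call $a$ *admissible* if $|g_a|+|Dg_a|\le\varepsilon_0$ on $X$, for a constant $\varepsilon_0>0$ fixed in Lemma 8.

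**Assumptions.** We use three, and each statement names the ones it needs.

(A1) *First-order regular contact.* $F$ and $V_0$ are locally Lipschitz, and $V_0$ has exactly one contact $(x^\circ,q)$. Its margin $h^\circ$ vanishes at $x^\circ$. $F$ is $C^2$ near $x^\circ$, and $V_0$ is $C^2$ near $x^\circ$ and $F(x^\circ)$. The point $x^\circ$ lies outside $B_0$ and on exactly $k\le n-2$ faces of $B$. The gradient $\nabla h^\circ(x^\circ)$ and the $k$ inward normals are linearly independent, and $\nabla V_0(x^\circ)$ is a combination of them with positive coefficients. We put $d=n-1-k$.

(A2) *No flat coordinate.* $\partial_iV_0(x^\circ)\ne0$ for each coordinate $i$ not fixed by those faces.

(A3) *Random hidden layer.* The pairs $(w_j,b_j)$ are independent and uniform on $S^{n-1}\times[-T,T]$, and $\xi\sim\mathcal N(0,I_m)$ is independent of them.

**Conventions.** Fix a failure probability $p\in(0,1)$. Constants, including those hidden in $\lesssim$, may depend on $n$, $p$, the system, $V_0$, $\chi$ and $T$. They never depend on the width, the weights, the noise scale or the slack. Throughout, $0<\delta\le1/3$ and $m$ exceeds a constant. We write

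$$L=\log\min\{m,1/\delta\},\qquad r_m=C_0\,\frac{\log m}{m},$$

with $C_0\ge1$ a large constant. Up to its logarithm, $r_m$ is the spacing of the kinks.

## 4 Weak kinks force a large frontier

We first bound the cost by the oscillation of the gradient, and then bound the oscillation. All proofs are in Appendix A.

### 4.1 The gradient oscillation bounds the cost

Suppose the gradient changes by at most $\varepsilon$ within distance $r$ of the contact. At distance $u\le r$ along the boundary of the violation set, $V$ then exceeds the verified level by $O(\delta+\varepsilon u)$. A box there can cover only that length of boundary in each direction. Integrating the resulting density of boxes gives the following bound, which involves no randomness.

**Theorem 1 (Oscillation bound).** *Assume (A1) and (A2). There is $\varepsilon_1>0$ such that the following holds for any hidden layer and any admissible $a$. If $0<r\le\varepsilon\le\varepsilon_1$ and $\operatorname{osc}_a(r)\le\varepsilon$, then*

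$$N(a,\delta)\gtrsim\varepsilon^{-d}\log(2\varepsilon r/\delta)\qquad\text{for all }\delta\le\varepsilon r.$$

**Corollary 2 (The price of a vertex).** *Assume (A1) and (A2), and that no point of $X$ lies on more than $n$ kinks. If $a$ is admissible and $0<n\|a\|_\infty\le\varepsilon_1\sqrt m$, then*

$$\liminf_{\delta\to0}\frac{N(a,\delta)}{\log(1/\delta)}\gtrsim\Big(\frac{\sqrt m}{\|a\|_\infty}\Big)^{d}.$$

A contact with exponent zero can thus cost a power of the width.

### 4.2 Bounded training cannot beat the cube root

A change of norm $R$ in the output weights, concentrated on the $mr$ neurons whose kinks cross a ball of radius $r$, turns the gradient by at most about $R\sqrt r$. Gaussian weights obey the same bound up to a logarithm.

**Theorem 3 (Lower bound under training).** *Assume (A1)–(A3). With probability at least $1-p$, the following holds simultaneously for all $\sigma\ge0$, all $\delta$ and all admissible $a$. With $R=\|a-\sigma\xi\|_2+\sigma\sqrt L$,*

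$$N(a,\delta)\gtrsim\min\Big\{\delta^{-1/2},\ (R^2\delta)^{-1/3},\ (R^2r_m)^{-1/2}\Big\}^{d}.$$

One can read $\sigma\xi$ as the initialization and $a$ as the result of training. The training algorithm may know the system, the hidden layer, the verifier and the slack.

## 5 The cube root is attained

### 5.1 Gaussian weights isolate the contact

Let $W$ be the small box around $x^\circ$ fixed in Lemma 8, and let $W_f$ be its intersection with the $k$ active faces. Let $h$ be the margin of the binding clause for $V_a$. The cost is governed by the caps

$$\Sigma_\eta=\{x\in W_f:\ h(x)=0,\ V_a(x)\le c^\star+\eta\}.$$

Suppose that $\Sigma_\eta$ meets a ball of radius $r$. Raise the weights of neurons whose kinks cross this ball, by a vector of norm about one. After an affine correction, this adds a cone of slope $\sqrt r$ and depth $r^{3/2}$ to $V_a$. If the depth exceeds $\eta$, the contact moves next to the ball.

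Such a shift changes the Gaussian density very little. A ball is therefore not much more likely to meet the cap than to lie next to the contact, and only a bounded number of separated balls can do the latter. We build the cone from neurons that are inactive on $F(W)$, so that the argument also covers the decrease clause.

The *typical* hidden layers and the constant $r_0$ are defined in Appendix A.2. Under (A3), the layer is typical with probability $1-O(1/m)$.

**Proposition 4 (Isolation).** *Assume (A1). Fix a typical hidden layer, a vector $\bar a$ and $\sigma>0$, and let $a=\bar a+\sigma\xi$. For $r_m\le r\le r_0$ put*

$$\eta(r)=\frac{\sigma r^{3/2}}{2\sqrt{\log(1/r)}}.$$

*There is a random variable $Z_r$ with $\mathbb EZ_r\lesssim1$ such that, whenever $a$ is admissible, $Z_r$ balls of radius $r$ cover $\Sigma_{\eta(r)}$.*

### 5.2 The cost law

Below the scale $r_m$, only logarithmically many kinks are in play, and a second argument shows that the caps shrink linearly in $\eta$ (Lemma 13). The two regimes meet near

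$$\delta_m=\sigma m^{-3/2}\log^2m.$$

**Theorem 5 (Smoothed upper bound).** *Assume (A1) and (A3). Let $a=\bar a+\sigma\xi$ with $0<\sigma\le1$, where $\bar a$ may depend on the hidden layer but not on $\xi$. Fix $\delta$. With probability at least $1-p$, if $a$ is admissible then bisection with Lipschitz bounds gives the following, for a constant $C$.*

*(a) If $\delta\ge\delta_m$, then $N(a,\delta)\lesssim\big(L/(\sigma^2\delta)\big)^{d/3}$.*

*(b) If $\delta\le\delta_m$ and $\sigma\sqrt m\ge(\log m)^C$, then $N(a,\delta)\le(\log m)^C(\sqrt m/\sigma)^d\log(1/\delta)$.*

No second-order condition appears. Under (A2), a base certificate whose contact has order $2j$ in every free direction needs $\Omega(\delta^{-d(1-1/(2j))})$ boxes on its own, by Theorem 1 of Anonymous (2026). The random layer replaces all these exponents by $d/3$.

**Corollary 6 (Cube-root law).** *Assume (A1)–(A3). There are constants $\sigma_0>0$ and $C$ such that the following holds. Let $a=\sigma\xi$, with $(\log m)^C/\sqrt m\le\sigma\le\sigma_0$, and fix $\delta\le\sigma^4$. With probability at least $1-p$, the vector $a$ is admissible and*

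$$L^{-d/3}\lesssim\frac{N(a,\delta)}{(\sigma^2\delta)^{-d/3}}\lesssim L^{d/3}\qquad\text{if }\delta\ge\delta_m,$$

$$(\log m)^{-C}\le\frac{N(a,\delta)}{(\sqrt m/\sigma)^d\log(1/\delta)}\le(\log m)^{C}\qquad\text{if }\delta\le\delta_m.$$

Placing a single cone at $x^\circ$ shows that the dependence on the norm in Theorem 3 is also sharp.

**Proposition 7 (The best output layer).** *Assume (A1)–(A3). There is $\kappa_0>0$ such that, with probability at least $1-p$, whenever $Rr_m^{3/2}\le\delta\le\kappa_0\min\{R^4,R^{-2}\}$,*

$$(R^2\delta)^{-d/3}\ \lesssim\ \min_{a\text{ admissible},\ \|a\|_2\le R}N(a,\delta)\ \lesssim\ (R^2\delta)^{-d/3}\log(1/\delta).$$

## 6 Discussion

For a wide layer, counting the kinks that pass through the contact describes the cost only at very small slack. For Gaussian weights of small fixed scale, the kinks act collectively down to a slack of about $m^{-3/2}$, and the exponent is $d/3$. At an interior contact in six dimensions this is $5/3$, between the smooth value $5/2$ and the vertex value $0$. In the range of Proposition 7, doing polynomially better requires output weights whose norm grows as a power of $1/\delta$.

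**Limitations.** We treat a small correction with one hidden layer, which is random and frozen except in Theorem 1 and Corollary 2. Constants depend on the dimension, and logarithmic gaps remain. The upper bounds use Lipschitz bounds of the true order, so they omit the relaxation error that a bounder such as CROWN incurs on a wide layer. The lower bounds do not cover conjunction-aware verifiers (Zhou et al., 2025). Slack is measured from each certificate's own maximal level, and we do not claim that adding noise enlarges the certified region. We report no experiments.

## A Proofs

We write $V=V_a$, and $\mathbb B(o,r)$ for a closed Euclidean ball. Assumption (A1) is in force throughout. The constants $C$ may change from line to line.

### A.1 Geometry near the contact

Permute and reflect the axes so that $x-x^\circ=(y,z,t)\in\mathbb R^d\times\mathbb R\times\mathbb R^k$, the set $K$ is $\{t\ge0\}$ near $x^\circ$, and $\partial_zh^\circ(x^\circ)>0$. The linear independence in (A1) allows this. For a level $c$ put $M_q(x)=\max\{V(x)-c,\,-h_q(x)\}$.

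**Lemma 8.** *There are a box $W$ centred at $x^\circ$ and constants $\varepsilon_0,\kappa>0$ such that the following hold for admissible $a$ and $c\le c^\star$.*

*(i) On $W$, $h$ increases in $z$ at rate at least $\kappa$. Its zero set in $W_f$ is a graph $y\mapsto\Gamma(y)$ over the whole $y$-range of $W$, with bounded Lipschitz constant. The function $\phi(y)=V(\Gamma(y))$ is at least $c^\star$.*

*(ii) For the binding clause and $x\in W\cap K$,*

$$M_q(x)\ge\kappa\big(\phi(y)-c+|x-\Gamma(y)|\big).\tag{1}$$

*(iii) $M_q\ge\kappa$ on $K$, except for the binding clause on the concentric half-size box $\frac12W$.*

*(iv) Under (A2), $V$ is monotone on $W$ in each $y$-coordinate, at rate at least $\kappa$.*

*Proof.* Let $A=\nabla V_0(x^\circ)$ and $H=\nabla h^\circ(x^\circ)$. Let $v=(0,z,t)$ with $t\ge0$. If $A\cdot v\le0\le H\cdot v$, the positive coefficients in (A1) force $t=0$ and $H\cdot v=0$, so $v=0$. By compactness, $\max\{A\cdot v,-H\cdot v\}\ge2\kappa_1|v|$ for all such $v$ and some $\kappa_1>0$.

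Choose the $y$-sides of $W$ to be a small fixed fraction of its other sides. For small $W$, the margin $h^\circ$ then has opposite strict signs on the two $z$-faces of $W_f$. Taking first $W$ and then $\varepsilon_0$ small preserves these signs for $h$. It also makes the Lipschitz constants of $V-A\cdot x$ and $h-H\cdot x$ on $W$ as small as we wish. This gives (i) and (iv), and also

$$\max\{V(x)-\phi(y),\,-h(x)\}\ge\kappa_1|x-\Gamma(y)|\qquad(x\in W\cap K).$$

Since $\phi\ge c$, we get $M_q(x)\ge\kappa_1|x-\Gamma(y)|$. Also $M_q(x)\ge\phi(y)-c-C|x-\Gamma(y)|$. Together these give (1).

Let $c_0^\star$ be the maximal level of $V_0$. For $V_0$ at that level, $M_q$ is continuous, and positive except at the unique contact. It is therefore bounded below away from the exception in (iii). Passing to $V$ changes all functions by $O(\varepsilon_0)$, and $c\le\phi(0)\le c_0^\star+O(\varepsilon_0)$. This proves (iii) for small $\varepsilon_0$. ∎

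Taking $c=c^\star$ shows that every contact of $V$ has the form $x^\star=\Gamma(y^\star)\in\frac12W$, and that $\Sigma_\eta\subset\frac12W$ for $\eta<\kappa$. Points just above $x^\star$ in the $z$-direction have $h>0$, so $c^\star$ is also the infimum of $V$ over actual violations.

If the decrease clause binds, then $V_0(F(x^\circ))=\lambda V_0(x^\circ)>0$, so $F(x^\circ)\ne x^\circ$. In that case we take $W$ small enough that $F(W)$ lies in a closed ball $W'$ disjoint from $W$. For a containment clause put $W'=\emptyset$. We may assume that $W$ and $W'$ lie in the interior of $X$, that $\chi=1$ on both, and that the $C^2$ conditions of (A1) hold on them.

**Lemma 9 (Counting).** *Let $a$ be admissible. Suppose that for each $\eta\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$, the cap $\Sigma_\eta$ is covered by $n_\eta$ balls of radius $\rho_\eta$. Then bisection with Lipschitz bounds gives*

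$$N(a,\delta)\lesssim1+\sum_\eta n_\eta(1+\rho_\eta/\eta)^d.$$

*Proof.* Let the constant $\Lambda$ bound the Lipschitz constants of $V$ and all margins on $B$. For each clause, start from $B$ and discard boxes that miss $K$. In a box of diameter $s$, test one point $x\in K$. Accept the box if $M_q(x)>\Lambda s$, and otherwise halve all its sides. Acceptance is sound.

There are $O(1)$ boxes of diameter above any fixed constant. By Lemma 8(iii) and (1), a smaller box is split only for the binding clause, and only if $\phi(y)-c+|x-\Gamma(y)|\le Cs$. In that case $Cs\ge\delta$, and the box lies within $O(\eta)$ of $\Sigma_\eta$, where $\eta=2^j\delta\in[Cs,2Cs)$.

The part of the Lipschitz graph $\Gamma$ inside a ball of radius $\rho$ is covered by $O((1+\rho/\eta)^d)$ balls of radius $\eta$. Each of these is within $O(\eta)$ of only $O(1)$ boxes of this generation. Summing over generations bounds the number of split boxes, and each has $2^n$ children. ∎

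### A.2 The random layer

Since $W$ and $W'$ are disjoint, compact and convex, there are an open spherical cap $\mathcal C$ and $r_0\in(0,1/3]$ with

$$w\cdot(x-x')\ge2r_0\qquad(w\in\mathcal C,\ x\in W,\ x'\in W').\tag{2}$$

Shrink $r_0$ so that the $r_0$-neighbourhood of $W$ lies in $X$. Fix small caps $\mathcal C_1,\dots,\mathcal C_n\subset\mathcal C$ around linearly independent directions. For every vector $v$ there is then an $i$ with $|w\cdot v|\gtrsim|v|$ for all $w\in\mathcal C_i$.

The parameters $(w,b)$ for which $w\cdot x+b$ is positive on $W$ and negative on $W'$ form a nonempty open subset of $S^{n-1}\times(-T,T)$. They therefore span $\mathbb R^{n+1}$. In this set, fix small neighbourhoods $\mathcal P_0,\dots,\mathcal P_n$ of the vectors of a basis. Any choice of one vector from the convex hull of each is then a basis with bounded inverse.

Let $J(o,r)=\{j:|\ell_j(o)|\le r\}$. A hidden layer is *typical* if:

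(T1) $|J(o,r)|\lesssim mr$ for all $o\in X$ and $r\ge r_m$.

(T2) For all $o\in W$, $r\in[r_m,r_0]$ and $i$, the number of $j\in J(o,r)$ with $w_j\in\mathcal C_i$ is $\gtrsim mr$.

(T3) Each $\mathcal P_i$ contains $\gtrsim m$ of the neurons.

**Lemma 10.** *Under (A3), for large $C_0$, the layer is typical with probability $1-O(1/m)$.*

*Proof.* For fixed $o$ and $r\ge r_m/2$ the counts are binomial. Their means are $\lesssim mr$ in (T1), $\gtrsim mr$ in (T2) and $\gtrsim m$ in (T3). Since $mr\ge\frac12C_0\log m$, Chernoff's bound makes each failure probability at most $m^{-n-2}$. Take a union bound over $(r_m/2)$-nets of $X$ and $W$ and over $O(\log m)$ dyadic radii. All other cases follow from $J(o',r/2)\subset J(o,r)\subset J(o',2r)$, which holds for $|o-o'|\le r/2$. ∎

**Lemma 11.** *For a typical layer, $\operatorname{osc}_v(r)\lesssim\|v\|_2\sqrt r$ for all $v\in\mathbb R^m$ and $r\ge r_m$. With probability at least $1-p/4$ over $\xi$,*

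$$\sup_X\big(|g_\xi|+|Dg_\xi|\big)\lesssim1\qquad\text{and}\qquad\operatorname{osc}_\xi(r)\lesssim\sqrt{r\log(1/r)}\quad(r_m\le r\le1/2).$$

*Proof.* Only neurons in $J(x,r)$ can change activation within distance $r$ of $x$. The first claim follows from (T1) and Cauchy–Schwarz.

For a set $J$ of neurons, put

$$Y_J=\sup_x\Big|m^{-1/2}\sum_{j\in J:\ \ell_j(x)>0}\xi_jw_j\Big|.$$

We use two standard facts (Vershynin, 2018, Chapters 5 and 8). First, by Dudley's inequality, $\mathbb E\sup_S|\sum_{j\in S}c_j\xi_j|\le C\sqrt{D|J|}$ when $|c_j|\le1$ and $S$ ranges over a family of subsets of $J$ of VC dimension at most $D$, with $D\ge1$. Second, a 1-Lipschitz function of $\xi$ exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.

Activation sets have VC dimension at most $n+1$. The first fact, applied to each coordinate, gives $\mathbb EY_J\lesssim\sqrt{|J|/m}$. Moreover, $Y_J$ is $\sqrt{|J|/m}$-Lipschitz in $\xi$. For $J=J(o,2r)$ and a large constant $A$, it follows that

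$$\mathbb P\big(Y_J>A\sqrt{r\log(1/r)}\big)\le r^{A^2/C}.$$

Sum this over $o$ in an $r$-net of $X$ and over dyadic $r\in[r_m,1/2]$. The total is below $p/8$ for large $A$. Any two points at distance at most $r$ lie in one ball $\mathbb B(o,2r)$, on which $Dg_\xi$ varies by at most $2Y_{J(o,2r)}$. This proves the oscillation bound.

Taking $J$ to be all neurons bounds $\sup|Dg_\xi|$. Finally, $g_\xi(0)$ is Gaussian with variance at most $T^2$, which bounds $\sup_X|g_\xi|$. ∎

### A.3 Lower bounds

*Proof of Theorem 1.* Let $x^\star=\Gamma(y^\star)$ be a contact of $V$. Suppose $|x-x^\star|$ is at most a small constant times $r$, so that also $|F(x)-F(x^\star)|\le r$. Then $V$ and $h$ have linear expansions at $x^\star$ with remainder $O(\varepsilon|x-x^\star|)$. For the network terms this follows from $\operatorname{osc}_a(r)\le\varepsilon$, and for the $C^2$ terms from $r\le\varepsilon$. The linear parts are bounded. The $z$-coefficient for $h$ is bounded away from zero, since $|Dg_a|\le\varepsilon_0$.

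Let $|u|\le\kappa_2r$, with $\kappa_2$ a small constant, and put $x_\pm=\Gamma(y^\star\pm u)$. Then $|x_\pm-x^\star|\lesssim|u|$, and $x_++x_--2x^\star=\Delta e_z$ for a scalar $\Delta$. The margin $h$ vanishes at all three points, so adding its two expansions gives $|\Delta|\lesssim\varepsilon|u|$. Adding the two expansions of $V$ then gives

$$\big(\phi(y^\star+u)-c^\star\big)+\big(\phi(y^\star-u)-c^\star\big)\lesssim\varepsilon|u|.$$

Both terms are nonnegative, so each obeys this bound.

Put $x(u)=\Gamma(y^\star+u)+\delta e_z$ and $\Psi(u)=\delta+\varepsilon|u|$. For small $\varepsilon_1$, the point $x(u)$ lies in $W_f\subset K$. It violates the binding clause, and $V(x(u))-c\lesssim\Psi(u)$ at $c=c^\star-\delta$.

Let $Q$ be a box of a proof for this clause that contains $x(u)$ and $x(u')$. Then $V>c$ on $Q\cap K$. We apply the descent step of Anonymous (2026). For each $i$, one of the two points can be moved to the other's $i$-th $y$-coordinate in the direction in which $V$ decreases. The moved point lies in $Q\cap W_f$, so Lemma 8(iv) gives

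$$|u-u'|\le C\max\{\Psi(u),\Psi(u')\}\le C\Psi(u)+C\varepsilon|u-u'|.$$

Choose $\varepsilon_1\le1/(4C)$. Then $|u-u'|\le2C\Psi(u)$, and hence $\Psi(u')\ge\Psi(u)/2$. The integral of $\Psi^{-d}$ over $\{u':x(u')\in Q\}$ is therefore $O(1)$. Since the boxes cover every $x(u)$,

$$N(a,\delta)\gtrsim\int_{|u|\le\kappa_2r}\Psi(u)^{-d}\,du\asymp\varepsilon^{-d}\int_0^{\kappa_2\varepsilon r/\delta}\frac{s^{d-1}\,ds}{(1+s)^d}\gtrsim\varepsilon^{-d}\log\frac{2\varepsilon r}\delta.\qquad∎$$

*Proof of Corollary 2.* By compactness, every sufficiently short segment in $X$ meets at most $n$ kinks. Apply Theorem 1 with $\varepsilon=n\|a\|_\infty/\sqrt m$ and a sufficiently small $r$, and let $\delta\to0$. ∎

*Proof of Theorem 3.* Work on the events of Lemmas 10 and 11. For a large constant $A$, put

$$\varepsilon=A\max\{\delta^{1/2},(R^2\delta)^{1/3},R\sqrt{r_m}\},\qquad r=\delta/\varepsilon.$$

If $\varepsilon>\min\{\varepsilon_1,1/2\}$, the claim follows from $N\ge1$. Otherwise $\delta\le r\le\varepsilon$, and $\bar r=\max\{r,r_m\}$ satisfies $\log(1/\bar r)\le L$. Applying Lemma 11 to $a-\sigma\xi$ and to $\xi$ gives

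$$\operatorname{osc}_a(r)\le CR\sqrt{\bar r}\le C\varepsilon\max\{A^{-3/2},A^{-1}\}\le\varepsilon.$$

Theorem 1 now gives $N\gtrsim\varepsilon^{-d}$. ∎

### A.4 Cones and isolation

**Lemma 12.** *Fix a typical layer.*

*(i) There is a linear map $\ell\mapsto u[\ell]$ from affine functions to $\mathbb R^m$ with $g_{u[\ell]}=\ell$ on $W$. It uses only neurons that are active on all of $W$ and inactive on all of $W'$. Moreover, $\|u[\ell]\|_2$ is at most a constant times the norm of the coefficients of $\ell$.*

*(ii) There is a constant $C_1$ with the following property. For $o\in W$ and $r\in[r_m,r_0]$ there is $u_o\in\mathbb R^m$ with $\|u_o\|_2\lesssim1$, with $g_{u_o}=0$ on $W'$, with $|g_{u_o}|+|Dg_{u_o}|\lesssim\sqrt r$ on $X$, and such that for $x\in W$,*

$$g_{u_o}(x)\le-r^{3/2}\ \text{ if }|x-o|\le r,\qquad g_{u_o}(x)\ge\sqrt r\,|x-o|\ \text{ if }|x-o|\ge C_1r.$$

*Proof.* (i) Give weight $\sqrt m/m_i$ to each of the $m_i$ neurons in $\mathcal P_i$. By (T3), this vector has bounded norm. On $W$ its network is the average of their functions $\ell_j$. These $n+1$ averages form a basis of the affine functions with bounded inverse, and we extend linearly.

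(ii) Let $J$ consist of the $j\in J(o,r)$ with $w_j\in\mathcal C$. By (2), these neurons are inactive on $W'$. By (T1) and (T2), the function $S(x)=(mr)^{-1}\sum_{j\in J}|\ell_j(x)|$ satisfies

$$\kappa_3|x-o|-C_2r\le S(x)\le C_2(|x-o|+r)$$

for positive constants $\kappa_3$ and $C_2$. Hence

$$\psi=\frac{2\sqrt r}{\kappa_3}\big(S-(2C_2+\kappa_3)r\big)$$

obeys both required inequalities, with $C_1=2(3C_2+\kappa_3)/\kappa_3$.

Use $|s|=2\max\{s,0\}-s$ to write $\psi$ as a network with weights $4/(\kappa_3\sqrt{mr})$ on $J$, plus an affine function with coefficients $O(\sqrt r)$. The weights have bounded norm by (T1). Realize the affine function on $W$ by (i), and let $u_o$ be the sum of the two weight vectors. Both vectors have $\ell_1$-norm $O(\sqrt{mr})$, which gives the bound on $X$. ∎

*Proof of Proposition 4.* Let $o$ range over a maximal $r$-separated subset of $W_f$. It has $O(r^{-n})$ points, and the balls $\mathbb B(o,r)$ cover $W_f$. Write $\eta=\eta(r)$ and define two sets of weight vectors.

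- $E_o$ consists of the admissible $a$ for which $\Sigma_\eta$ meets $\mathbb B(o,r)$.
- $E_o'$ consists of all $a$, admissible or not, for which the problem $\min\{V_a(x):x\in W\cap K,\ h(x)\ge0\}$ is feasible and has all its minimizers in $\mathbb B(o,C_1r)$.

Each $a$ lies in $O(1)$ of the sets $E_o'$, so $\sum_o\mathbb P(a\in E'_o)\lesssim1$.

Put $\theta=\sigma/\sqrt{\log(1/r)}$ and $\tau=\theta\sqrt r/4$. For $\nu\in\mathbb R^{d+1}$ parallel to $W_f$, with $|\nu|\le\tau$, define

$$v_{o,\nu}=\theta u_o+u[x\mapsto\nu\cdot(x-o)].$$

Then $\|v_{o,\nu}\|_2\lesssim\theta$. The tilt $\nu$ will be needed in Lemma 13. We claim that

$$E_o+v_{o,\nu}\subset E'_o.\tag{3}$$

Let $a\in E_o$, with maximal level $c^\star$, and let $\psi=g_{v_{o,\nu}}$. On $W$, we have $\psi\le-\frac32\eta$ inside $\mathbb B(o,r)$ and $\psi\ge0$ outside $\mathbb B(o,C_1r)$. The shift replaces $V$ by $V+\psi$ on $W$. Because $\psi=0$ on $W'$, it replaces a decrease margin $h$ by $h-\psi$. It leaves a containment margin unchanged.

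A point of $\Sigma_\eta\cap\mathbb B(o,r)$ thus stays feasible, and its value drops below $c^\star$. A point outside $\mathbb B(o,C_1r)$ that is feasible after the shift was feasible before it, so its new value is at least $c^\star$. This proves (3).

For any measurable $E$ and any vector $v$,

$$\mathbb P(a\in E+v)=\mathbb E\Big[\mathbf 1_E(a)\exp\Big(-\frac{\xi\cdot v}\sigma-\frac{\|v\|_2^2}{2\sigma^2}\Big)\Big].$$

Outside an event of probability at most $r^{n+1}$, we have $\xi\cdot v\le\|v\|_2\sqrt{2(n+1)\log(1/r)}$. If $\|v\|_2\lesssim\theta$, the exponential is then bounded below by a constant. Hence

$$\mathbb P(a\in E)\le C\,\mathbb P(a\in E+v)+r^{n+1}.\tag{4}$$

Let $Z_r$ count the points $o$ with $a\in E_o$. Summing (4) over $o$, and using (3) with $\nu=0$, gives $\mathbb EZ_r\lesssim1$. ∎

### A.5 Below the spacing of the kinks

**Lemma 13.** *In the setting of Proposition 4, let $(\log m)^C/\sqrt m\le\sigma\le1$ for a large constant $C$. With probability $1-O(1/\log m)$, if $a$ is admissible then every $\Sigma_\eta$ with $\eta\le\eta(r_m)$ is covered by $Z_{r_m}(\log m)^C$ balls of radius $\eta(\log m)^C\sqrt m/\sigma$.*

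*Proof.* Keep the notation of the previous proof, with $r=r_m$, so that $\tau\asymp\sigma/\sqrt m$. All gradients below are taken along $W_f$, in $\mathbb R^{d+1}$.

*Step 1: a gap function with few pieces.* For admissible $a$, define $G$ on $W_f$ by

$$G=\max\{V-c^\star,\ -h\}\quad\text{(decrease)},\qquad G=\max\{V-c^\star,\ V-c^\star-(\Lambda/\kappa)h\}\quad\text{(containment)}.$$

If $V(x)<c^\star$, then (1) at level $c^\star$ gives $-h(x)\ge\kappa|x-\Gamma(y)|\ge(\kappa/\Lambda)(c^\star-V(x))$. So $G\ge0$ in both cases. Also $G\le\eta$ on $\Sigma_\eta$.

Let $O=W_f\cap\mathbb B(o,2r)$. By (T1), only $O(\log m)$ neurons change activation on $O$, and for the decrease clause the same holds on $F(O)$. In fixed dimension they produce polylogarithmically many activation patterns. Freezing the patterns and the branch of the maximum gives at most $P=(\log m)^{O(1)}$ functions $G_i$ on $O$. At each point, $G$ equals one of them. For admissible $a$, they are $C^2$ with bounded Hessians.

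The list of pieces depends only on the hidden layer and on $o$. The vectors $\gamma_i(a)=\nabla G_i(o)$ do not involve $c^\star$, so they are defined for every $a$. By Lemma 12(i), adding $u[\nu\cdot(x-o)]$ to $a$ adds $\nu$ to every $\gamma_i$.

*Step 2: the pieces are nondegenerate.* Put $\beta=\tau/(P^{d+1}\log m)$. The lower bound on $\sigma$ makes $\beta/r$ large, so for admissible $a$,

$$|\nabla G_i-\gamma_i|\le\beta/4\quad\text{on }O.\tag{5}$$

Let $D_o$ be the set of $a$ for which $\mathbb B(0,\beta)$ meets the convex hull of some $d+1$ or fewer of the $\gamma_i(a)$. Each such hull lies in a hyperplane. For any fixed $a$, the fraction of $\nu\in\mathbb B(0,\tau)$ with $a-v_{o,\nu}\in D_o$ is therefore $O(P^{d+1}\beta/\tau)=O(1/\log m)$.

By (3) and (4), for every such $\nu$,

$$\mathbb P(a\in E_o\cap D_o)\le C\,\mathbb P(a\in E'_o,\ a-v_{o,\nu}\in D_o)+r^{n+1}.$$

Average over $\nu$ and sum over $o$. With probability $1-O(1/\log m)$, no $o$ has $a\in E_o\cap D_o$.

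*Step 3: the cap lies near a few points.* Let $a\in E_o\setminus D_o$ and $\eta\le\eta(r)$. We cover $\Sigma_\eta\cap\mathbb B(o,r)$ by $P^{d+2}$ balls of radius $4\eta/\beta$. One ball suffices if $4\eta/\beta\ge r$, so assume otherwise. Since $\Sigma_{\eta(r)}\subset\frac12W$ for large $m$, the set $O$ is a full $(d+1)$-dimensional ball.

Take $x_0\in\Sigma_\eta\cap\mathbb B(o,r)$. As in Ekeland's principle (Ekeland, 1974), let $x_1$ minimize $G(x)+\frac\beta4|x-x_0|$ on $O$. Since $G\ge0$, we have $|x_1-x_0|\le4\eta/\beta<r$, so $x_1$ is interior to $O$.

Let $I=\{i:G_i(x_1)=G(x_1)\}$. By continuity, $G\le\max_{i\in I}G_i$ near $x_1$. Minimality gives $\max_{i\in I}\nabla G_i(x_1)\cdot e\ge-\beta/4$ for every unit vector $e$. By separation and (5), the convex hull of $\{\gamma_i:i\in I\}$ contains a point of norm at most $\beta/2$.

By Carathéodory's theorem, this point lies in a simplex with vertices indexed by some $I'\subset I$. As $a\notin D_o$, the simplex has $d+2$ vertices and its boundary misses $\mathbb B(0,\beta)$. It therefore contains that ball. So for every unit vector $e$ there are $i,j\in I'$ with $(\gamma_i-\gamma_j)\cdot e\ge2\beta$. By (5), $G_i-G_j$ is then strictly increasing in direction $e$ throughout $O$.

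It follows that the pieces in $I'$ all agree at no more than one point of $O$, which is $x_1$. There are at most $P^{d+2}$ choices of $I'$, and hence of $x_1$. Taking the union over the $Z_r$ centres with $a\in E_o$ completes the proof. ∎

### A.6 Upper bounds

*Proof of Theorem 5.* Condition on a typical layer and apply Lemma 9. First consider a dyadic $\eta\ge\max\{\delta,\eta(r_m)\}$.

If $\eta\le\eta(r_0)$, choose $r\in[r_m,r_0]$ with $\eta(r)=\eta$. Then $r\ge1/m$ and $r\ge\eta\ge\delta$, so $\log(1/r)\le L$. Proposition 4 covers $\Sigma_\eta$ by a bounded expected number of balls of radius $O((\eta\sqrt L/\sigma)^{2/3})$. If $\eta>\eta(r_0)\asymp\sigma$, a single ball of such a radius covers $W$.

The expected term at scale $\eta$ in Lemma 9 is thus $O((L/(\sigma^2\eta))^{d/3})$. These terms form a geometric series. By Markov's inequality, with probability at least $1-p/4$ their sum is

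$$\lesssim\Big(\frac{L}{\sigma^2\max\{\delta,\eta(r_m)\}}\Big)^{d/3}.\tag{6}$$

Now $\eta(r_m)\asymp\sigma m^{-3/2}\log m$, which is below $\delta_m$ for large $m$. This proves (a).

For (b), the quantity (6) is $O((\sqrt m/\sigma)^d)$. There are $O(\log(1/\delta))$ remaining scales. With probability at least $1-p/2$, we have $Z_{r_m}\lesssim1$ and the conclusion of Lemma 13 holds. Each remaining scale then contributes at most $(\log m)^{O(1)}(\sqrt m/\sigma)^d$. ∎

*Proof of Corollary 6.* Apply the earlier results with $p/3$ in place of $p$. Lemma 11 gives admissibility for small $\sigma_0$, and Theorem 5 gives both upper bounds.

If $\delta_m\le\delta\le\sigma^4$, use Theorem 3 with $R=\sigma\sqrt L$. Its middle term is then the smallest up to a constant, which gives the first lower bound.

If $\delta\le\delta_m$, use Theorem 1 with $r=r_m$ and $\varepsilon=A\sigma(\log m)/\sqrt m$, for a large constant $A$. Lemma 11 gives $\operatorname{osc}_a(r)\le\varepsilon$. We also have $r\le\varepsilon\le\varepsilon_1$ and $\varepsilon r\ge\delta_m\ge m^{-2}$. Hence $\log(2\varepsilon r/\delta)\gtrsim\log(1/\delta)/\log m$, and the second lower bound follows. ∎

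*Proof of Proposition 7.* The lower bound is Theorem 3 with $\sigma=0$, whose middle term is the smallest in the stated range.

For the upper bound, let $r=(\delta/R)^{2/3}$, which lies in $[r_m,r_0]$ for small $\kappa_0$. Take $a=R'u_{x^\circ}$ from Lemma 12(ii), with $R'\asymp R$ chosen so that $\|a\|_2\le R$. This vector is admissible because $R\sqrt r=(R^2\delta)^{1/3}\le\kappa_0^{1/3}$.

At $x^\circ$ we still have $h\ge0$, and the value of the certificate has dropped, so $c^\star\le c_0^\star$. A point $x\in\Sigma_\eta$ outside $\mathbb B(x^\circ,C_1r)$ has $g_a(x)\ge0$, and hence $h^\circ(x)\ge0$. Therefore

$$c_0^\star+R'\sqrt r\,|x-x^\circ|\le V_a(x)\le c_0^\star+\eta.$$

So one ball of radius $O(r+\eta/(R\sqrt r))$ covers $\Sigma_\eta$. Since $r/\delta=1/(R\sqrt r)=(R^2\delta)^{-1/3}$, each of the $O(\log(1/\delta))$ terms in Lemma 9 is $O((R^2\delta)^{-d/3})$. ∎
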